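\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcM}{\mathcal M}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Robust Impulse Control with Growing Ambiguity and a Sharp Series Test for Sequential Systems of Reflected BSDEs}
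\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Markovian robust impulse control leads to infinite systems of reflected backward stochastic differential equations (RBSDEs) indexed by past interventions. We ask how fast the Lipschitz coefficient of the driver, which measures the ambiguity, may grow with the number of interventions. Suppose that it equals $\lambda_n$ after $n$ interventions, with $2\le\lambda_0\le\lambda_1\le\cdots$. We show that all systems with bounded continuous data and intervention costs bounded away from zero have a unique bounded solution if and only if $\sum_n\lambda_n^{-2}=\infty$. The sufficiency extends to stochastic Lipschitz coefficients and to data with a suitable unbounded envelope.

We apply this to robust impulse control in the weak formulation, with bounded volatility, ambiguity of linear growth, bounded rewards and a possibly unbounded penalty on nature. Suppose that an impulse can enlarge the radius $r$ of the path by $\gamma(r)$, with $\gamma$ non-increasing and $1$-Lipschitz. If $\int^\infty dr/(r^2\gamma(r))=\infty$, an optimal control exists and controls with boundedly many interventions approach its value. For every such $\gamma$ with a convergent integral we give a Markovian problem in which they do not approach the value.
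\end{abstract}

\section{Introduction}
In an impulse control problem a system is steered by a sequence $u=(\tau_j,\beta_j)_{j\ge1}$ of stopping times and impulses, and each intervention carries a cost. In the robust version an adversary, nature, answers $u$ by choosing the drift of the system. The classical Markovian theory rests on quasi-variational inequalities \cite{BL}. Non-Markovian problems with additive impulses were solved in \cite{DHH}. For optimal switching, where there are finitely many modes, systems of RBSDEs were studied in \cite{HZ,HT} and a robust Markovian problem in \cite{BCP}.

Perninge \cite{P1} treated robust impulse control of functional SDEs through the sequential system
\begin{equation}\label{sys}
\begin{cases}
Y^v_t=\xi^v+\int_t^Tf^v(s,Y^v_s,Z^v_s)ds-\int_t^TZ^v_sdW_s+K^v_T-K^v_t,\\
Y^v_t\ge S^v_t:=\sup_{b\in U}\{Y^{v\circ(t,b)}_t-c^v(t,b)\},\qquad \int(Y^v_t-S^v_t)dK^v_t=0,
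\end{cases}
\end{equation}
which has one equation for every finite history $v$ of interventions. The driver $f^v$ is Lipschitz in $z$ with a stochastic coefficient $L^v$. In the application, $L^v$ is the size of the drift available to nature and grows linearly with the state.

The hypotheses of \cite{P1} bound $L^v$ uniformly over all histories. For the control problem this is secured by requiring the state $\Gamma(t,x,b)$ reached by an impulse to satisfy
\begin{equation}\label{inward}
|\Gamma(t,x,b)|\le K_\Gamma\vee|x_t|.
\end{equation}
The later works \cite{P3,P4} retain this condition. It excludes any outward push from a large state, and even redistributions between coordinates that preserve the $\ell^1$-norm. It is therefore natural to ask \emph{how fast the interventions themselves may increase the ambiguity}. The theory of a single RBSDE with a stochastic Lipschitz coefficient \cite{EHO,P2,PR} does not settle this, since the question already arises when each equation in \eqref{sys} has a deterministic Lipschitz constant.

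We obtain the following answers. Throughout, the data depend continuously on the history, the costs are bounded away from zero and intervening at the horizon does not pay.
\begin{itemize}
\item For bounded data, let $\theta_n$ be the largest $L^n(\Prob)$-norm of $L_t$ that can be produced with $n$ interventions. If $\sum_n\theta_n^{-2}=\infty$, then \eqref{sys} has a unique bounded solution, and this solution is the limit of the Picard iteration of \cite{P1}. Theorem~\ref{thm:main} proves a more general version, for data dominated by an envelope process.
\item The series test is exact. For every non-decreasing sequence $\lambda_n\ge2$ with $\sum_n\lambda_n^{-2}<\infty$, and every horizon, there is a system with bounded data, concave drivers and $L^v=\lambda_n$ after $n$ interventions that has a continuum of bounded solutions (Theorem~\ref{thm:sharp}).
\item In the control problem with bounded rewards, and a possibly unbounded penalty on nature for leaving the reference model, \eqref{inward} can be relaxed. An impulse may enlarge the radius $r$ of the path, in any norm, by a non-increasing amount $\gamma(r)$ such that
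\begin{equation}\label{test}
\int_1^\infty\frac{dr}{r^2\gamma(r)}=\infty
\end{equation}
(Theorem~\ref{thm:control}). For example, $\gamma(r)\sim(\log r)/r$ is allowed.
\item For every $1$-Lipschitz $\gamma$ that fails \eqref{test}, such as $\gamma(r)\sim(\log r)^{1+\epsilon}/r$, one of these problems has a Lavrentiev gap. No control with a bounded number of interventions improves on doing nothing, but a control whose number of interventions has a geometric tail does (Theorem~\ref{thm:gap}).
\end{itemize}
The necessity statements concern classes of data, and particular systems can be well posed when the series converges. Proposition~\ref{prop:hom} gives such a family. It implies that the unbounded penalty in our example cannot be dispensed with.

The exponent $2$ has a simple explanation. Along an optimal control the value process jumps up by the cost of each intervention. To stay bounded it must fall back, and its drift is at most of order $\lambda|Z|$ when its volatility is $Z$. A bounded process of this kind can pay costs at a rate of order $\lambda^2$. The $n$th intervention thus takes a time of order $\lambda_n^{-2}$, as in the explosion test for a pure birth process.

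Several ingredients are borrowed. The system, its Picard iteration and the verification scheme come from \cite{P1}. Absorbing $L|Z|$ by a convex function of $Y$ is standard for quadratic BSDEs \cite{Kob}. Trading the order of a moment against the size of an event goes back to Yudovich \cite{Yud}, and our series has the form of Carleman's condition in the moment problem. The link between the martingale property and non-explosion under the new measure is classical, see \cite{WH}. The main new step is a Lyapunov process that controls the number of interventions and the Girsanov density simultaneously.

Section~\ref{sec:prel} contains notation and assumptions, and Section~\ref{sec:est} the main estimate. Section~\ref{sec:sys} proves well-posedness and constructs the counterexample. Section~\ref{sec:app} treats the control problem.

\section{Preliminaries}\label{sec:prel}
We work on $(\Omega,\F,\Prob)$ with the augmented filtration $(\F_t)_{0\le t\le T}$ of a $d$-dimensional Brownian motion $W$. The impulse set $U$ is a non-empty compact subset of a Euclidean space, and $C$ denotes a constant that may change from line to line. We use the following notation.
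\begin{itemize}
\item Stopping times take values in $[0,T]$, and $\inf\emptyset=T$. The norm of $L^p(\Prob)$ is $\|\cdot\|_p$.
\item For a progressive process $\zeta$, $\mcE^\zeta$ is the stochastic exponential of $\int\zeta\,dW$. If $\E[\mcE^\zeta_T]=1$, then $\Q^\zeta$ is the measure with this density, $\E^\zeta$ is its expectation and $W^\zeta:=W-\int\zeta\,dt$.
\item $\mcD^n$ is the compact set of all $\bv=(t_1,\dots,t_n;b_1,\dots,b_n)$ with $0=t_0\le t_1\le\dots\le t_n\le T$ and $b_j\in U$. We put $\Delta^n:=\{(\bv,t):\bv\in\mcD^n,\ t_n\le t\le T\}$. Appending an intervention is written $\bv\circ(t,b)$, and $[\bv]_j$ consists of the first $j$ interventions.
\item A \emph{field} is a family of $\F_t$-measurable variables $G^\bv_t$ that is, almost surely, continuous on every $\Delta^n$.
\item $\mcV^n$ is the set of $\mcD^n$-valued $v=(\tau_1,\dots,\tau_n;\beta_1,\dots,\beta_n)$ such that each $\tau_j$ is a stopping time and $\beta_j$ is $\F_{\tau_j}$-measurable. Data indexed by $\bv$ are evaluated at $v$ by substitution.
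\item A \emph{position of level $n$} is a pair $(v,\tau)$, with $v\in\mcV^n$ and $\tau\ge\tau_n$ a stopping time. A \emph{control from $(v,\tau)$} is a sequence $u=(\tau_j,\beta_j)_{j\ge1}$ with $[u]_j\in\mcV^j$ for all $j$, $[u]_n=v$ and $\tau_{n+1}\ge\tau$. New interventions at time $T$ are void, so for $t\ge\tau$ we set
\[
N_t:=n+\#\{j>n:\tau_j\le t,\ \tau_j<T\},\qquad N:=N_T.
\]
For any family $G$ we write $G^u_t:=G_t^{[u]_j}$ on $\{N_t=j\}$. To \emph{cut $u$ at $k$} is to replace $\tau_j$ by $T$ for all $j>k$.
\item $\mcU^f$ and $\mcU^k$ are the sets of controls from $(\emptyset,0)$ with $N<\infty$ a.s.\ and $N\le k$ a.s., respectively.
\end{itemize}

\begin{ass}\label{ass:data}
There are constants $k_f\ge0$, $\delta>0$, $C_\Lambda\ge1$ and fields $L,\Lambda\ge1$ with the following properties.
\begin{enumerate}[(i)]
\item $\xi^\bv$ is $\F_T$-measurable and continuous in $\bv$, and $|\xi^\bv|\le\Lambda^\bv_T$.
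\item $c^\bv(t,b)\ge\delta$ is $\F_t$-measurable and continuous on $\Delta^n\times U$, and $\xi^\bv\ge\xi^{\bv\circ(T,b)}-c^\bv(T,b)$.
\item $f^\bv(t,y,z)$ is jointly measurable, with the progressive $\sigma$-algebra in $(t,\omega)$, and is set to $0$ for $t<t_n$. The map $\bv\mapsto f^\bv(\cdot,y,z)\in L^1([0,T])$ is pathwise continuous. Moreover $|f^\bv(t,0,0)|\le\Lambda_t^\bv$ and
\[
|f^\bv(t,y,z)-f^\bv(t,y',z')|\le k_f|y-y'|+L^\bv_t|z-z'|.
\]
\item $\Lambda^\bv_s\le\Lambda^\bv_t\le\Lambda^{\bv\circ(t,b)}_t$ for $s\le t$. For every control $u$ from a position $(v,\tau)$ with $N$ bounded, and every bounded $\zeta$ with $|\zeta|\le L^u\one_{[\tau,T]}$,
\[
\E^\zeta[(\Lambda^u_T)^2|\F_\tau]\le C_\Lambda(\Lambda^v_\tau)^2 .
\]
\end{enumerate}
\end{ass}
We speak of \emph{bounded data} when $\Lambda$ is a constant. In that case (iv) holds automatically. To \emph{linearize} is to write, along given processes, $f(t,y,z)-f(t,y',z')=\nu_t(y-y')+\zeta_t\cdot(z-z')$ with $\nu,\zeta$ progressive, $|\nu|\le k_f$ and $|\zeta|\le L$.

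\begin{defn}\label{def:sol}
A \emph{solution} of \eqref{sys} assigns to every $n\ge0$ and $v\in\mcV^n$ a progressive triple $(Y^v,Z^v,K^v)$ on $[\tau_n,T]$ such that:
\begin{enumerate}[(i)]
\item $Y^v$ and $K^v$ are continuous, $K^v$ is non-decreasing with $K^v_{\tau_n}=0$, and $\int_{\tau_n}^T|Z^v_t|^2dt<\infty$;
\item there is an adapted $h^v$, a.s.\ continuous on $[\tau_n,T]\times U$, such that $Y^{v\circ(\tau,\beta)}_\tau=h^v(\tau,\beta)$ whenever $v\circ(\tau,\beta)\in\mcV^{n+1}$;
\item \eqref{sys} holds on $[\tau_n,T]$ with $S^v_t=\max_b\{h^v(t,b)-c^v(t,b)\}$;
\item $|Y^v|\le M\Lambda^v$ for a constant $M\ge1$ that does not depend on $v$.
\end{enumerate}
A solution of \emph{depth $m<\infty$} is defined in the same way for $n\le m$, with no barrier and $K^v=0$ at level $m$. The full system has depth $\infty$.
\end{defn}
Condition (ii) is the consistency and continuity requirement of \cite{P1}. At level $n$, the solution $Y^{v,m}$ of depth $m$ is the Picard iterate of \cite{P1} with $m-n$ remaining interventions.

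Our growth condition is
\begin{equation}\label{C}
\sum_{n\ge1}\theta_n^{-2}=\infty,\qquad\text{where}\quad
\theta_n:=\sup_{u\in\cup_k\mcU^k}\ \sup_{t<T}\big\|L^u_t\one_{\{N_t\le n\Lambda^u_t\}}\big\|_n .\tag{C}
\end{equation}
The sequence $\theta_n\ge1$ is non-decreasing, so \eqref{C} forces it to be finite.

\begin{rem}\label{rem:bdd}
For bounded data put $\bar\theta_n:=\sup_{u\in\mcU^n}\sup_{t<T}\|L^u_t\|_n$. Then $\bar\theta_n\le\theta_n\le\bar\theta_{\lceil\Lambda\rceil n}$. By monotonicity, \eqref{C} is equivalent to $\sum_n\bar\theta_n^{-2}=\infty$.
\end{rem}

\subsection{Prior results on RBSDEs}
\begin{thm}[El Karoui et al.\ \cite{EK}]\label{thm:EK}
Let $\xi\in L^2$. Let $f$ be progressive and uniformly Lipschitz in $(y,z)$, with $\E\int_0^T|f(t,0,0)|^2dt<\infty$. Let $S$ be continuous and adapted, with $\sup_tS_t^+\in L^2$ and $S_T\le\xi$. Then the RBSDE with data $(\xi,f,S)$ has a unique solution with $\E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt+\sup_t|K_t|^2]<\infty$, and $Y$ is non-decreasing in the data. For fixed $f$, if the terminal values converge in $L^2$ and the barriers converge uniformly in $L^2$, then the solutions converge in the norm just displayed.
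\end{thm}
As usual, we also apply this on stochastic intervals.

\section{Estimates along impulse controls}\label{sec:est}
In this section Assumption~\ref{ass:data} is in force and $Y$ is a solution of depth $m\le\infty$, with constant $M$. Let $u$ be a control from a position $(v,\tau)$ of level $n$, with $N$ finite and at most $m$. Joining the equations for the histories $[u]_j$ gives, for $t\ge\tau$,
\begin{equation}\label{path}
Y^u_t=Y^v_\tau-\int_\tau^tf^u(s,Y^u_s,Z^u_s)ds+\int_\tau^tZ^u_sdW_s+\Xi_t-R_t .
\end{equation}
Here $\Xi_t:=\sum_{n<j\le N_t}c_j$ is the accumulated cost, with $c_j:=c^{[u]_{j-1}}(\tau_j,\beta_j)$. The \emph{regret} $R\ge0$ is non-decreasing. It collects the increments of the processes $K^{[u]_j}$ and the slacks $Y^{[u]_{j-1}}_{\tau_j}-Y^{[u]_j}_{\tau_j}+c_j\ge0$.

The \emph{greedy control} $u^*$ from $(v,\tau)$ is defined for $n<j\le m$ by
\begin{equation}\label{greedy}
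\begin{aligned}
\tau_j&:=\inf\{s\ge\tau_{j-1}\vee\tau:Y^{[u^*]_{j-1}}_s=S^{[u^*]_{j-1}}_s\},\\
\beta_j&\in\arg\max_{b\in U}\big(h^{[u^*]_{j-1}}-c^{[u^*]_{j-1}}\big)(\tau_j,b),
\end{aligned}
\end{equation}
with a measurable choice of maximizer, and by $\tau_j:=T$ for $j>m$. When it is cut at $k>n$, its regret vanishes on $[\tau,\tau_k]$. We do not yet know that $u^*$ has finitely many interventions.

For the rest of the section assume \eqref{C}, and put $\Theta(x):=\int_0^x\theta_{\lceil s\rceil}^{-2}ds$. This function is increasing, concave, $1$-Lipschitz and unbounded.

\begin{lem}\label{lem:key}
Let $u$ be as above with $N$ bounded, let $\zeta$ be bounded with $|\zeta|\le L^u\one_{[\tau,T]}$, and let $\eta\ge\tau$ be a stopping time. Then
\[
\E^\zeta\Big[\Theta\Big(\frac{N_\eta}{\Lambda^u_\eta}+\log(1+\mcE^\zeta_\eta)\Big)\Big]\le C\big(1+n+\E^\zeta[R_\eta]\big),
\]
where $C$ depends only on $M,\delta,k_f,C_\Lambda$ and $T$.
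\end{lem}

\begin{proof}
We drop the superscript $u$. Let $x_t:=Y_t/(M\Lambda_t)\in[-1,1]$ and $g(x):=(x+2)^2$. On $[-1,1]$ we have $1\le g\le9$ and $2\le g'\le6$. With $a:=M/(2\delta)$, define
\[
H_t:=2+n+\sum_{n<j\le N_t}\frac1{\Lambda^{[u]_j}_{\tau_j}}+a\big(9-g(x_t)\big)+\log(1+\mcE^\zeta_t).
\]
Before any new intervention at time $\tau$, its value is at most $3+n+8a$. Since $\Lambda\ge1$ is non-decreasing,
\begin{equation}\label{Hlow}
H_t\ge2+N_t/\Lambda_t+\log(1+\mcE_t^\zeta).
\end{equation}

\emph{Interventions.} Simultaneous interventions are treated one at a time. An intervention changes $(Y,\Lambda)$ to $(Y',\Lambda')$, where $Y'=Y+c_j-\Delta R$ and $\Lambda'\ge\Lambda$. Replacing $\Lambda$ by $\Lambda'$ moves $x$ by at most $1-\Lambda/\Lambda'\le\Delta\log\Lambda$ and keeps it in $[-1,1]$. Replacing $Y$ by $Y'$ then increases $g(x)$ by at least $2\delta/(M\Lambda')-6\Delta R$. By the choice of $a$ this offsets the new term $1/\Lambda'$ in the sum, and
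\[
\Delta H\le6a(\Delta R+\Delta\log\Lambda).
\]

\emph{Between interventions.} With $z:=Z/(M\Lambda)$, equation \eqref{path} gives
\[
dx=\frac{\zeta\cdot Z-f}{M\Lambda}\,dt+z\,dW^\zeta-\frac{dR}{M\Lambda}-x\,d\log\Lambda,
\qquad\Big|\frac{\zeta\cdot Z-f}{M\Lambda}\Big|\le1+k_f+2L|z|.
\]
Apart from the terms in $dR$ and $d\log\Lambda$, the drift of $-g(x)$ is therefore at most
\[
6(1+k_f)+12L|z|-|z|^2\le6(1+k_f)+36L^2.
\]
The $\Q^\zeta$-drift of $\log(1+\mcE^\zeta)$ is at most $|\zeta|^2\le L^2$. As $L\ge1$, we get
\[
dH\le CL^2dt+6a(dR+d\log\Lambda)+d\mcM
\]
for a continuous local $\Q^\zeta$-martingale $\mcM$.

Apply the It\^o--Tanaka formula to the concave function $\Theta$, whose left derivative is $\theta^{-2}_{\lceil\cdot\rceil}\le1$. Localization and Fatou's lemma give
\begin{equation}\label{ThetaH}
\E^\zeta[\Theta(H_\eta)]\le3+n+8a+6a\,\E^\zeta\Big[R_\eta+\log\frac{\Lambda_T}{\Lambda^v_\tau}\Big]
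+C\int_0^T\E^\zeta\Big[\one_{\{t\ge\tau\}}\frac{L_t^2}{\theta^2_{\lceil H_t\rceil}}\Big]dt .
\end{equation}
By Assumption~\ref{ass:data}(iv) and Jensen's inequality, the expected logarithm is at most $\frac12\log C_\Lambda$.

\emph{The last term.} Fix $t<T$. For integers $p\ge2$ put $\rho_p:=\theta_p^{-1}L_t\one_{\{t\ge\tau,\ N_t\le p\Lambda_t\}}$, so that $\E[\rho_p^p]\le1$. On the event $\{t\ge\tau,\ \lceil H_t\rceil=p\}$, inequality \eqref{Hlow} shows that $L_t/\theta_p=\rho_p$ and $\mcE^\zeta_t\le e^p$. These events are disjoint, and $\rho_p^2\le(2e)^2+(2e)^{2-p}\rho_p^p$. Hence the integrand in \eqref{ThetaH} is at most
\[
4e^2+\sum_{p\ge2}e^p(2e)^{2-p}\,\E[\rho_p^p]\le6e^2 .
\]
Together with \eqref{Hlow} this proves the lemma.
\end{proof}

By continuity, $\Pi_k:=\max_{j\le k}\max_{\Delta^j}(L+\Lambda)$ is a.s.\ finite. Fix constants $r_k\uparrow\infty$ with $\Prob(\Pi_k\ge r_k)\le e^{-2k}$. For $k>n$ and a control with $N\le k$, define
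\begin{equation}\label{exit}
\eta_k:=\tau_k\wedge\inf\{t\ge\tau:L^u_t+\Lambda^u_t\ge r_k\},\qquad
B_k:=\{N_{\eta_k}=k\}\cup\{\Pi_k\ge r_k\}.
\end{equation}
Outside $B_k$ we have $\eta_k=T$.

\begin{lem}\label{lem:exit}
If $N\le m\wedge k$ and $|\zeta|\le L^u\one_{[\tau,\eta_k)}$, then
\[
\Q^\zeta(B_k)\le\varepsilon_{n,k}\big(1+\E^\zeta[R_{\eta_k}]\big).
\]
The numbers $\varepsilon_{n,k}$ depend only on $n$, $k$, $M$, $T$ and the constants and fields in Assumption~\ref{ass:data}. For fixed $n$ they tend to $0$ as $k\to\infty$.
\end{lem}

\begin{proof}
The process $\zeta$ is bounded by $r_k$, and $\mcE^\zeta_T=\mcE^\zeta_{\eta_k}$. The event $B_k$ is covered by the three events
\[
\Big\{\frac{N_{\eta_k}}{\Lambda^u_{\eta_k}}+\log(1+\mcE^\zeta_{\eta_k})\ge\sqrt k\Big\},\qquad
\{\Lambda^u_T>\sqrt k\},\qquad\{\Pi_k\ge r_k,\ \mcE^\zeta_T\le e^k\}.
\]
We use Lemma~\ref{lem:key} for the first. For the second we use Assumption~\ref{ass:data}(iv), the bound $\Lambda^v_\tau\le\Pi_n$ and the fact that $\Q^\zeta=\Prob$ on $\F_\tau$. The claim follows with
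\[
\varepsilon_{n,k}:=\frac{C(1+n)}{\Theta(\sqrt k)}+\E\Big[1\wedge\frac{C_\Lambda\Pi_n^2}k\Big]+e^{-k}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:comp}
Let $(\xi,f,c)$ and $(\tilde\xi,\tilde f,c)$ satisfy Assumption~\ref{ass:data} with the same constants and fields. Suppose that $\xi=\tilde\xi$ and $f=\tilde f$ wherever $L+\Lambda<r_k$. Let $Y$ and $\tilde Y$ be corresponding solutions, with constant $M$, whose depths satisfy $m\wedge k=\tilde m\wedge k$. Then at every position of level $n\le m$ with $n<k$,
\[
\E\big[|Y^v_\tau-\tilde Y^v_\tau|^2/(\Lambda^v_\tau)^2\big]\le C\varepsilon_{n,k}.
\]
\end{prop}

\begin{proof}
Let $u$ be the greedy control for $Y$, cut at $k$, and let $D:=Y^u-\tilde Y^u$. On $[\tau,\eta_k)$ the two drivers agree. We linearize there and set $\nu=0$, $\zeta=0$ elsewhere. The costs cancel and $R=0$ up to $\eta_k$, so \eqref{path} gives
\[
dD=-\nu D\,dt+(Z^u-\tilde Z^u)\,dW^\zeta+d\tilde R\qquad\text{on }[\tau,\eta_k].
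\]
Moreover $|D|\le2M\Lambda^u_T$, and $D_{\eta_k}=0$ outside $B_k$. Assumption~\ref{ass:data}(iv) justifies taking conditional expectations and yields
\[
Y^v_\tau-\tilde Y^v_\tau\le C\,\E^\zeta[\Lambda^u_T\one_{B_k}|\F_\tau]\le C\Lambda^v_\tau\,\Q^\zeta(B_k|\F_\tau)^{1/2}.
\]
Divide by $\Lambda^v_\tau$, square the positive part and apply Lemma~\ref{lem:exit} to $Y$. Exchanging the two solutions completes the proof.
\end{proof}

\section{Sequential systems of reflected BSDEs}\label{sec:sys}
\subsection{An approximating sequence}
For $r\ge1$, the data \emph{truncated at $r$} consist of the terminal values $(-r)\vee\xi\wedge r$, the drivers $\min\{1,r/(L+\Lambda)\}f$ and the original costs. They satisfy Assumption~\ref{ass:data} with the same constants and fields. In addition, the terminal values, the drivers at the origin and the Lipschitz coefficients in $z$ are bounded by $r$.

\begin{lem}\label{lem:finite}
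Under Assumption~\ref{ass:data}, the system with truncated data and finite depth $m$ has a solution. It satisfies $|Y^v|\le M_0\Lambda^v$ with $M_0:=e^{k_fT}(1+T)C_\Lambda^{1/2}$.
\end{lem}

\begin{proof}
Here $\xi$ and $f$ denote the truncated data, and $C$ may depend on $r$ and $m$. We construct a bounded field $Y^\bv_t$ by backward induction on the level $n$.

Choose $C_0$ strictly larger than a common bound for the solutions of the non-reflected equations. At level $m$ take the barrier $S:=-C_0$. At level $n<m$ take
\[
S^\bv_t:=(-C_0)\vee\max_{b\in U}\{Y^{\bv\circ(t,b)}_t-c^\bv(t,b)\},\qquad t\ge t_n .
\]
For $t<t_n$ put $S^\bv_t:=S_t^{\bv\wedge t}$, where $\bv\wedge t$ has times $t_j\wedge t$. Then $S$ is bounded, adapted and continuous on $\mcD^n\times[0,T]$, and $S^\bv_T\le\xi^\bv$.

Theorem~\ref{thm:EK} gives a solution $(Y^\bv,Z^\bv,K^\bv)$ for each $\bv$, with $|Y^\bv|\le C_1$ for some constant $C_1$. Since $Y^\bv>-C_0$, the floor $-C_0$ plays no role. It\^o's formula for $(C_1-Y^\bv)^2$, in which the $dK^\bv$ term has a favourable sign, gives
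\begin{equation}\label{bmo}
\E^\zeta\Big[\int_t^T|Z_s^\bv|^2ds\Big|\F_t\Big]\le C\qquad\text{whenever }|\zeta|\le r.
\end{equation}

For $\epsilon>0$ and $l\ge C_1\vee1$, let
\[
\varpi_{l,\epsilon}:=\sup_{|\bv-\bv'|<\epsilon}\Big\{|\xi^\bv-\xi^{\bv'}|+\sup_t|S^\bv_t-S^{\bv'}_t|
+\int_0^T\sup_{|y|,|z|\le l}|f^\bv-f^{\bv'}|(t,y,z)\,dt\Big\}.
\]
For fixed $l$ these variables are bounded. They decrease to $0$ with $\epsilon$, since $\mcD^n$ is compact and the drivers are uniformly Lipschitz.

Let $|\bv-\bv'|<\epsilon$. Linearize $f^{\bv'}$ between the two solutions, and stop at the first time after $t$ at which $Y^\bv$ meets its barrier. On $\{|Z^\bv|>l\}$ we have $|f^\bv-f^{\bv'}|(s,Y^\bv,Z^\bv)\le C|Z^\bv|^2/l$. Therefore
\[
Y^\bv_t-Y^{\bv'}_t\le C\,\E^\zeta\Big[\varpi_{l,\epsilon}+\frac1l\int_t^T|Z^\bv_s|^2ds\Big|\F_t\Big]
\]
with $|\zeta|\le r$. By \eqref{bmo}, the Cauchy--Schwarz inequality and symmetry,
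\begin{equation}\label{modulus}
\sup_t|Y^\bv_t-Y^{\bv'}_t|\le C\sup_t\E[\varpi^2_{l,\epsilon}|\F_t]^{1/2}+C/l .
\end{equation}
By Doob's inequality the first term on the right decreases to $0$ a.s.\ as $\epsilon\downarrow0$. So $\bv\mapsto Y^\bv\in C([0,T])$ is a.s.\ uniformly continuous on a countable dense set. Its continuous extension is the required field.

Now let $v\in\mcV^n$, and let $\hat Y$ solve the RBSDE on $[\tau_n,T]$ with data $(\xi^v,f^v,S^v)$. Approximate $v$ uniformly by $\F_{\tau_n}$-measurable variables $v^i$ that take finitely many values in the dense set. Then $Y^{v^i}$ solves the equation with data indexed by $v^i$ on $[\tau_n,T]$. The proof of \eqref{modulus} applies to $\hat Y$ and $Y^{v^i}$ on this interval, and letting $i\to\infty$ gives $\hat Y=Y^v$. Thus (i)--(iii) of Definition~\ref{def:sol} hold, with $h^v$ obtained from the field by substitution.

Finally, linearize in \eqref{path} between $(Y^u,Z^u)$ and $(0,0)$. The greedy control has no regret on $[\tau,T]$. Dropping its costs gives
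\[
Y^v_\tau\le e^{k_fT}(1+T)\,\E^\zeta[\Lambda^u_T|\F_\tau]\le M_0\Lambda^v_\tau.
\]
The control without further interventions has no costs, and dropping its regret gives $Y^v_\tau\ge-M_0\Lambda^v_\tau$.
\end{proof}

\subsection{Convergence of the scheme and uniqueness}
\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:data} and \eqref{C} hold.
\begin{enumerate}[(i)]
\item For every depth $m\le\infty$, the system \eqref{sys} has a unique solution.
\item If $Y$ is the solution of the full system, then $\sup_t|Y^{v,m}_t-Y^v_t|\to0$ in probability as $m\to\infty$, for every $v$.
\item The greedy control $u^*$ from $(\emptyset,0)$ belongs to $\mcU^f$, and $\E[\mcE^\zeta_T]=1$ whenever $|\zeta|\le L^{u^*}$.
\end{enumerate}
\end{thm}

\begin{proof}
Letting $k\to\infty$ in Proposition~\ref{prop:comp} gives uniqueness of $Y$, and hence of $Z$ and $K$.

For existence, let $Y^{(k)}$ be the solution of depth $m\wedge k$ with data truncated at $r_k$. Since $\Lambda^v_\tau\le\Pi_n$, Proposition~\ref{prop:comp} shows that
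\begin{equation}\label{cauchy}
Y^{(k),v}_\tau-Y^{(l),v}_\tau\to0\quad\text{in probability as }k,l\to\infty,
\end{equation}
uniformly over the positions of any fixed level.

Fix $v\in\mcV^n$ and $\epsilon>0$. Take for $\tau$ the first time at which $|Y^{(k),v}-Y^{(l),v}|\ge\epsilon$. Then \eqref{cauchy} shows that $Y^{(k),v}$ is Cauchy in probability for the uniform norm. If $n<m$, take next for $\tau$ the first time at which $\max_b|h^{(k),v}-h^{(l),v}|(\cdot,b)\ge\epsilon$, and for $\beta$ a measurable maximizer. Applying \eqref{cauchy} at the position $(v\circ(\tau,\beta),\tau)$ shows that $h^{(k),v}$ is Cauchy in the same sense. The limits $Y^v$ and $h^v$ are continuous and satisfy (ii) and (iv) of Definition~\ref{def:sol}, and $Y^v_T=\xi^v$.

To identify the equation, let $\eta:=\inf\{t\ge\tau_n:L^v_t+\Lambda^v_t\ge r\}$ and work on the event $\{L^v_{\tau_n}+\Lambda^v_{\tau_n}<r\}$. For large $k$, the process $Y^{(k),v}$ is bounded by $M_0r$ on $[\tau_n,\eta]$. There it solves an RBSDE with the uniformly Lipschitz driver $f^v$, whose barrier may be raised to at least $-M_0r-1$ without changing the solution. The terminal values $Y_\eta^{(k),v}$ and these barriers converge boundedly. By Theorem~\ref{thm:EK}, $(Z^{(k),v},K^{(k),v})$ converges on $[\tau_n,\eta]$, and the limit satisfies the equation there. Almost surely $\eta=T$ for large $r$. This proves (i).

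Proposition~\ref{prop:comp} with $k=m$ and the same hitting time argument give (ii).

For (iii), apply Lemma~\ref{lem:exit} to $u^*$ cut at $k$. With $\zeta=0$ it gives $\Prob(N\ge k)\le\Prob(B_k)\to0$. For $|\zeta|\le L^{u^*}$ and $\zeta^k:=\zeta\one_{[0,\eta_k)}$ it gives
\[
\E[\mcE^\zeta_T]\ge\E[\mcE^{\zeta^k}_T\one_{B_k^c}]\ge1-\varepsilon_{0,k}\to1.\qedhere
\]
\end{proof}

\subsection{Sharpness of the series test}
\begin{thm}\label{thm:sharp}
Let $T>0$ and $2\le\lambda_0\le\lambda_1\le\cdots$. Consider the systems with bounded data that satisfy Assumption~\ref{ass:data} with $L^\bv=\lambda_n$ for $\bv\in\mcD^n$. All of them have a unique solution if and only if $\sum_n\lambda_n^{-2}=\infty$. If the series converges, one of them has a continuum of solutions, although its drivers are concave in $z$, independent of $y$ and zero at $z=0$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Remark~\ref{rem:bdd}. Suppose that the series converges, and put $\mu_n:=\lambda_n/2\ge1$. The example uses one coordinate of the Brownian motion, again written $W$, and does not depend on the impulses $b_j$.

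\emph{The data.} Let $F(s):=1/(1+e^{-s})$, so that $|F''|\le F'$ and $F'(s)\ge e^{-|s|}/4$. For $\mu\ge1$ and $x\in\R$ define
\begin{equation}\label{exdata}
\psi_\mu(x):=F(\mu x)+F(x/\mu),\qquad
\ell_\mu(x):=1-\psi_\mu\big(x\wedge(-1/\mu)\big),\qquad
q_\mu:=\mu\psi_\mu'-\tfrac12\psi_\mu''.
\end{equation}
Then $\psi_\mu$ is increasing, $0<\psi_\mu<2$, $\psi_\mu(0)=1$ and $|\psi_\mu''|\le\mu\psi_\mu'$. Hence $0\le q_\mu\le\frac32\mu\psi_\mu'$ and $\frac12-F(-1)\le\ell_\mu\le1$.

For $\bv\in\mcD^n$ and $t\ge t_n$, let $X^\bv_t:=\mu_n(t-t_n)+W_t-W_{t_n}$ and
\[
\xi^\bv:=\psi_{\mu_n}(X^\bv_T),\qquad c^\bv(t,b):=\ell_{\mu_n}(X^\bv_t),\qquad
f^\bv(t,z):=\min\{0,\,q_{\mu_n}(X^\bv_t)-2\mu_nz\}.
\]
Assumption~\ref{ass:data} holds with $\Lambda=2$ and $L^\bv=\lambda_n$. Note that
\begin{equation}\label{branch}
f^\bv(t,z)=q_{\mu_n}(X^\bv_t)-2\mu_nz\qquad\text{whenever }z\ge\tfrac34\psi'_{\mu_n}(X^\bv_t).
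\end{equation}

\emph{An explosion functional.} Take independent Brownian motions with drifts $\mu_0,\mu_1,\dots$, started at $0$. Let $\varsigma_j(y)$ be the first passage time of the $j$th one through $y\ge0$. Since $\E[\varsigma_j(y)]=y/\mu_j$, the sum $\sum_j\varsigma_j(1/\mu_j)$ has finite mean. Let $\chi(s):=e^{-1/s}\one_{\{s>0\}}$, which is smooth with $0\le\chi\le1$ and $0\le\chi'\le1$. Define
\[
w_n(t,y):=\E\Big[\chi\Big(T-t-\varsigma_n(y)-\sum_{j>n}\varsigma_j(1/\mu_j)\Big)\Big],\qquad t\in\R,\ y\ge0.
\]
This function is continuous and non-increasing in both variables, and
\begin{equation}\label{wlink}
w_n(T,\cdot)=0,\qquad w_n(t,0)=w_{n+1}(t,1/\mu_{n+1}),\qquad w_0(0,1/\mu_0)>0.
\end{equation}
For the last claim, a far tail of the sum is below $T/2$ with positive probability by Markov's inequality. Independently, so is the sum of the finitely many remaining terms.

By the Markov property, $w_n$ is space-time harmonic in $\{y>0\}$ for Brownian motion with drift $-\mu_n$. It is therefore smooth there, and
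\begin{equation}\label{wpde}
\partial_tw_n+\tfrac12\partial_{yy}w_n-\mu_n\partial_yw_n=0.
\end{equation}
The derivative $\partial_tw_n$ is continuous up to $y=0$. Reading \eqref{wpde} as an ordinary differential equation in $y$ shows that $w_n$ is $C^{1,2}$ up to $y=0$.

For $t\ge0$, the strong Markov property at $\varsigma_n(y)$ and Doob's inequality give
\[
0\le-\partial_yw_n(t,y)\le\frac1{\mu_n}\Prob(\varsigma_n(y)\le T)
\le\frac{e^{-y/\mu_n}}{\mu_n}\,\E\big[e^{(W_T+\mu_nT)/\mu_n}\big]\le\frac{e^{2T-y/\mu_n}}{\mu_n}.
\]
On the other hand, the second term of $\psi_{\mu_n}$ gives $\psi'_{\mu_n}(y-1/\mu_n)\ge e^{-1-y/\mu_n}/(4\mu_n)$. With $\epsilon_0:=e^{-2T-1}/16$ we conclude that
\begin{equation}\label{grad}
\epsilon_0|\partial_yw_n(t,y)|\le\tfrac14\psi'_{\mu_n}(y-1/\mu_n).
\end{equation}

\emph{The solutions.} For $\epsilon\in[0,\epsilon_0]$ and $v\in\mcV^n$, put
\[
V_n(t,x):=\psi_{\mu_n}(x)+\epsilon\,w_n\big(t,(x+1/\mu_n)^+\big),\qquad
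Y^v_t:=V_n(t,X^v_t),\qquad h^v(t,b):=V_{n+1}(t,0).
\]
Then $0\le Y^v\le3$, $Y^v_T=\xi^v$, and (ii) of Definition~\ref{def:sol} holds. By \eqref{wlink},
\[
V_{n+1}(t,0)-\ell_{\mu_n}(x)=V_n\big(t,x\wedge(-1/\mu_n)\big).
\]
By \eqref{grad}, $V_n$ is strictly increasing in $x$. So $Y^v\ge S^v$, with equality exactly when $P:=X^v+1/\mu_n\le0$.

Set $Z^v_t:=\psi'_{\mu_n}(X^v_t)+\epsilon\,\partial_yw_n(t,P_t^+)\one_{\{P_t>0\}}$. By \eqref{grad}, formula \eqref{branch} applies, and
\[
-f^v(t,Z^v_t)=\big(\mu_n\psi'_{\mu_n}+\tfrac12\psi''_{\mu_n}\big)(X^v_t)+2\epsilon\mu_n\partial_yw_n(t,P_t^+)\one_{\{P_t>0\}}.
\]
Let $\mathfrak l$ be the local time of $P$ at $0$. The formulas of It\^o and Tanaka, together with \eqref{wpde}, give $dY^v=-f^v(t,Z^v)dt+Z^vdW-dK^v$ with
\[
dK^v_t=-\epsilon\,\partial_tw_n(t,0)\one_{\{P_t\le0\}}dt-\tfrac\epsilon2\,\partial_yw_n(t,0)\,d\mathfrak l_t .
\]
This measure is non-negative and is carried by the contact set. Every $\epsilon\in[0,\epsilon_0]$ thus gives a solution. The solutions are distinct, because $Y^\emptyset_0=1+\epsilon\,w_0(0,1/\mu_0)$.
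\end{proof}

The solution with $\epsilon=0$ has $K=0$, so it also solves every system of finite depth. The Picard iteration does not detect the other solutions.

\subsection{Drivers that are nearly homogeneous}
For a special class of drivers no restriction on the growth in $n$ is needed. The proof adapts the scaling argument used for quasi-variational inequalities, as in \cite{Ishii}.

\begin{prop}\label{prop:hom}
Let Assumption~\ref{ass:data} hold with bounded data. Suppose that
\begin{equation}\label{hom}
\vartheta f^\bv(t,y,z)-f^\bv(t,\vartheta y,\vartheta z)\le C(\vartheta-1),\qquad1\le\vartheta\le2,
\end{equation}
with a fixed constant $C\ge0$. Suppose also that, for each fixed $k$,
\[
\sum_{p\ge1}\Big(\sup_{u\in\mcU^k}\sup_{t<T}\|L^u_t\|_p\Big)^{-2}=\infty.
\]
Then (i) and (ii) of Theorem~\ref{thm:main} hold.
\end{prop}

\begin{proof}
Fix $k$, and build a function $\Theta_k$ from the moments in the statement. The proof of Lemma~\ref{lem:key}, applied to $H=2+\log(1+\mcE^\zeta)$, gives $\E^\zeta[\Theta_k(\log(1+\mcE^\zeta_T))]\le C$. This holds for all controls with $N\le k$ and all bounded $\zeta$ with $|\zeta|\le L^u\one_{[\tau,T]}$. These densities are thus uniformly integrable, and we may enlarge the $r_k$ so that, for all of them,
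\begin{equation}\label{rk}
\Q^\zeta(\Pi_k\ge r_k)\le1/k .
\end{equation}

It suffices to reprove Proposition~\ref{prop:comp} with some $\varepsilon_{n,k}\to0$. The truncated drivers also satisfy \eqref{hom}. Take $k$ so large that
\[
\vartheta:=1+\frac{3M\Lambda e^{2k_fT}}{\delta(k-n)}\le2.
\]
Along the greedy control for $Y$, cut at $k$, let $D:=\vartheta Y^u-\tilde Y^u$. This process jumps up by at least $(\vartheta-1)\delta$ at each intervention. Use \eqref{hom}, and linearize between $(\vartheta Y^u,\vartheta Z^u)$ and $(\tilde Y^u,\tilde Z^u)$ on $[\tau,\eta_k)$. This gives
\[
\vartheta Y^v_\tau-\tilde Y^v_\tau\le C(\vartheta-1)+\E^\zeta\big[e^{k_fT}D^+_{\eta_k}-(\vartheta-1)\delta e^{-k_fT}(N_{\eta_k}-n)\,\big|\,\F_\tau\big].
\]
The integrand is bounded above. It is non-positive on $\{N_{\eta_k}=k\}$, and it is at most $C(\vartheta-1)$ outside $B_k$. Hence
\[
Y^v_\tau-\tilde Y^v_\tau\le C/(k-n)+C\,\Q^\zeta(\Pi_k\ge r_k|\F_\tau).
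\]
Symmetry and \eqref{rk} finish the proof.
\end{proof}

\section{Application to robust impulse control}\label{sec:app}
Let $\mathbb D$ be the space of c\`adl\`ag paths $[0,T]\to\R^d$, and let $A$ be a compact metric space of actions for nature. Under $\Prob$ the state starts at $x_0$ and follows
\[
dX_t=\tilde a(t,X)dt+\sigma(t,X)dW_t
\]
between interventions. At an intervention, $X^{v\circ(\tau,\beta)}_\tau=\Gamma(\tau,X^v,\beta)$. Nature changes the drift to $\tilde a+\sigma\breve a(\cdot,\alpha)$ through an equivalent change of measure. We write $x^i\rightsquigarrow x$ if the paths $x^i$ are uniformly bounded and converge to $x$ in $L^1([0,T])$.

\begin{ass}\label{ass:sde}
All coefficients are measurable and non-anticipative.
\begin{enumerate}[(i)]
\item $\sigma$ is bounded, and $|\tilde a(t,x)|+|\breve a(t,x,\alpha)|\le C(1+\sup_{s\le t}|x_s|)$. The maps $\tilde a$ and $\sigma$ are Lipschitz in $x$ for the supremum norm, uniformly in $t$, and
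\[
\Big(\int_0^t|\tilde a(s,x)-\tilde a(s,x')|ds\Big)^2+\int_0^t|\sigma(s,x)-\sigma(s,x')|^2ds\le C\int_0^t|x_s-x_s'|^2ds .
\]
\item $\Gamma(t_i,x^i,b_i)\to\Gamma(t,x,b)$ whenever $x^i\rightsquigarrow x$ and $(t_i,b_i,x^i_{t_i})\to(t,b,x_t)$.
\item The running reward $\phi(t,x,\alpha)$ is bounded on bounded sets of paths. Each of $g=\breve a$ and $g=\phi$ is continuous in $\alpha$, and $\int_0^T\sup_\alpha|g(t,x^i,\alpha)-g(t,x,\alpha)|dt\to0$ whenever $x^i\rightsquigarrow x$.
\item The terminal reward $\psi:\R^d\to\R$ and the cost $\ell:[0,T]\times\R^d\times U\to[\delta,\infty)$ are continuous, with $\delta>0$. Moreover $\psi(x_T)\ge\psi(\Gamma(T,x,b))-\ell(T,x_T,b)$.
\end{enumerate}
\end{ass}

We call the problem \emph{penalized} if $\psi$ is bounded, $\phi$ is bounded below, and there is an $\alpha_0\in A$ such that $\breve a(\cdot,\alpha_0)=0$ and $\phi(\cdot,\alpha_0)$ is bounded. This covers a bounded reward plus a non-negative penalty that nature pays for leaving the reference model, as in variational preferences \cite{MMR}.

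Let $\gamma:[0,\infty)\to(0,\infty)$ be non-increasing. We say that $\Gamma$ has \emph{overshoot $\gamma$} if, for some norm $|\cdot|_*$ on $\R^d$,
\[
|\Gamma(t,x,b)|_*\le r+\gamma(r)\qquad\text{whenever }\sup_{s\le t}|x_s|_*\le r .
\]
We consider three cases.
\begin{enumerate}[(a)]
\item The problem is penalized, and $\Gamma$ has an overshoot $\gamma$ that satisfies \eqref{test}.
\item $\Gamma$ satisfies \eqref{inward} with $K_\Gamma>0$, and $\psi$ and $\phi$ have polynomial growth.
\item The problem is penalized, $\phi$ is bounded, and $|\Gamma(t,x,b)|\le C(1+\sup_{s\le t}|x_s|)$.
\end{enumerate}
Case (a) is our main concern. Case (b) is the setting of \cite{P1}, included to show that Theorem~\ref{thm:main} covers it. Case (c) isolates the role of the unbounded penalty.

For $u\in\mcU^f$ and a progressive $A$-valued process $\alpha$, put $\zeta:=\breve a(\cdot,X^u,\alpha)$. Let $\mcA(u)$ be the set of those $\alpha$ for which $\E[\mcE^\zeta_T]=1$ and $\E^\zeta\int_0^T|\phi(t,X^u,\alpha_t)|dt<\infty$. For such $\alpha$ define
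\[
J(u,\alpha):=\E^\zeta\Big[\psi(X^u_T)+\int_0^T\phi(t,X^u,\alpha_t)dt-\sum_{j=1}^N\ell(\tau_j,X^{[u]_{j-1}}_{\tau_j},\beta_j)\Big].
\]
The controller maximizes $\underline J(u):=\inf_{\alpha\in\mcA(u)}J(u,\alpha)$. The associated system has the data
\begin{equation}\label{ctrl}
\begin{gathered}
\xi^\bv=\psi(X^\bv_T),\qquad c^\bv(t,b)=\ell(t,X^\bv_t,b),\\
f^\bv(t,z)=\min_{\alpha\in A}\{z\cdot\breve a(t,X^\bv,\alpha)+\phi(t,X^\bv,\alpha)\}.
\end{gathered}
\end{equation}

\subsection{Some preliminary estimates}
\begin{lem}\label{lem:flow}
Under Assumption~\ref{ass:sde} there is a field $X^\bv_t$ that gives the controlled state when any $v\in\mcV^n$ is substituted. Almost surely, $X^{\bv^i}\rightsquigarrow X^\bv$ whenever $\bv^i\to\bv$.
\end{lem}

\begin{proof}
As in \cite{P1}, we use Kolmogorov's criterion. For $\pi=(t_j,\kappa_j)_{j\le n}\in([0,T]\times\R^d)^n$, let $I^\pi:=\sum_j\kappa_j\one_{[t_j,T]}$. Let $\hat X^\pi$ be the continuous solution of
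\[
d\hat X=\tilde a(t,\hat X+I^\pi)dt+\sigma(t,\hat X+I^\pi)dW,\qquad \hat X_0=x_0.
\]
The Burkholder--Davis--Gundy and Gr\"onwall inequalities give, for $p\ge2$,
\begin{equation}\label{flow}
\E\big[\sup_t|\hat X^\pi_t-\hat X^{\pi'}_t|^p\big]\le C_p\,\E\big[\|I^\pi-I^{\pi'}\|^p_{L^2([0,T])}\big].
\end{equation}
This also holds for bounded random $\pi$ and $\pi'$ with $I^\pi$ and $I^{\pi'}$ adapted. For deterministic parameters the right-hand side is locally $O(|\pi-\pi'|^{p/2})$, so there is a version that is continuous in $(\pi,t)$.

By pathwise uniqueness, two solutions agree until their inputs $I$ first differ. Hence substituting an adapted $\pi$ with finitely many values gives the corresponding solution. This extends to bounded adapted $\pi$ by rounding the times upwards, discretizing the jumps and using \eqref{flow}. It extends to all adapted $\pi$ by truncating the jumps.

Now define recursively $\kappa_j:=\Gamma(t_j,X^{[\bv]_{j-1}},b_j)-X^{[\bv]_{j-1}}_{t_j}$ and $X^\bv:=\hat X^\pi+I^\pi$. By induction and Assumption~\ref{ass:sde}(ii), the $\kappa_j$ are continuous in $\bv$. Both claims follow.
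\end{proof}

Let $\bar X^\bv_t$ be the largest value of $|X^{[\bv]_j}_s|_*$ over $0\le j\le n$ and $t_j\le s\le t_{j+1}\wedge t$, with $t_{n+1}:=T$. In cases (b) and (c) we use the Euclidean norm here. Then $\bar X$ is a field, and it dominates the running supremum of the path.

Take $L:=C(1+\bar X)$. Let $\Lambda$ be a large constant in cases (a) and (c). In case (b) let $\Lambda:=C(1+\bar X)^\rho$, where $\rho\ge0$ is the growth exponent of the rewards. With $C$ large enough, Lemma~\ref{lem:flow} shows that the data \eqref{ctrl} satisfy Assumption~\ref{ass:data}(i)--(iii).

\begin{lem}\label{lem:moments}
In cases (a) and (b), Assumption~\ref{ass:data} and \eqref{C} hold. In case (c), the hypotheses of Proposition~\ref{prop:hom} hold. In case (b), every $\alpha$ belongs to $\mcA(u)$, and $\E^\zeta[(\Lambda^u_T)^2]\le C$ uniformly in $u\in\mcU^f$ and $\alpha$.
\end{lem}

\begin{proof}
(a) Let $u\in\mcU^n$, $\mcM:=\int\sigma(s,X^u)dW_s$ and
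\[
O:=\sum_{j=0}^n\sup_{\tau_j\le s\le\tau_{j+1}}|\mcM_s-\mcM_{\tau_j}|.
\]
Let $I_j$ be the total increase of $\bar X$ at the first $j$ interventions. Adding up the increases of $\bar X$ and applying Gr\"onwall's inequality gives $\bar X^u_T\le C(1+O+I_n)$.

We first bound $I_n$. Since $\bar X\ge I_{j-1}$ before the $j$th intervention, we have $I_j-I_{j-1}\le\gamma(I_{j-1})$. In particular $(I_j-\gamma(0))^+\le I_{j-1}$. Put $G(r):=\int_0^rds/\gamma(s)$. As $1/\gamma$ is non-decreasing, $G((I_j-\gamma(0))^+)$ increases by at most $1$ at each step. Thus $I_n\le\gamma(0)+G^{-1}(n)$.

Next we show that $\|O\|_n\le C\sqrt n$. Arguing coordinatewise, we may take $\mcM$ scalar. Let
\[
E_j:=\sup_{\tau_j\le s\le\tau_{j+1}}\big\{\sqrt n\,|\mcM_s-\mcM_{\tau_j}|-n(\langle\mcM\rangle_s-\langle\mcM\rangle_{\tau_j})\big\}\ge0.
\]
The maximal inequality for exponential supermartingales gives $\Prob(E_j>x|\F_{\tau_j})\le2e^{-2x}$, so $\E[e^{E_j}|\F_{\tau_j}]\le3$. Hence $\E[\exp\sum_{j\le n}E_j]\le3^{n+1}$, and $x^n\le n!\,e^x$ gives $\|\sum_{j\le n}E_j\|_n\le Cn$. The claim follows, because $\sqrt n\,O\le n\langle\mcM\rangle_T+\sum_jE_j$ and $\langle\mcM\rangle_T\le C$.

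We have shown that $\bar\theta_n\le C(\sqrt n+G^{-1}(n))$. By the substitution $s=G(r)$, condition \eqref{test} says that the decreasing sequence $a_n:=G^{-1}(n)^{-2}$ has a divergent sum. By Cauchy condensation $\sum_j2^ja_{2^j}=\infty$. Then $\sum_j\min\{2^ja_{2^j},1\}=\infty$, and so $\sum_n\min\{a_n,1/n\}=\infty$. This gives \eqref{C}.

(b) Choose a smooth non-decreasing $\varphi$ that is constant on $[0,K_\Gamma]$ and has slope $1$ for large arguments. The function $\varphi(|x|)$ has bounded first and second derivatives, and interventions do not increase it. Under a measure $\Q^\zeta$ as in Assumption~\ref{ass:data}(iv), the drift of $X^u$ is at most $C(1+\bar X^u)$. It\^o's formula and Gr\"onwall's inequality give
\[
1+\bar X^u_T\le C\big(1+\bar X^v_\tau+\sup_t|\mcM_t|\big),
\]
where $\mcM$ is now a continuous $\Q^\zeta$-martingale that vanishes on $[0,\tau]$ and has $\langle\mcM\rangle_T\le C$. This proves Assumption~\ref{ass:data}(iv) and $\theta_n\le C\sqrt n$.

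Let $u\in\mcU^f$ and $|\zeta|\le L^u$. Put $\zeta^k:=\zeta\one_{[0,\eta_k)}$, with $\eta_k$ defined by \eqref{exit} for $u$ cut at $k$. The same estimate gives
\[
\E\big[\mcE^{\zeta^k}_T\log\mcE^{\zeta^k}_T\big]=\tfrac12\E^{\zeta^k}\Big[\int_0^T|\zeta^k_t|^2dt\Big]\le C.
\]
These densities are therefore uniformly integrable, and they equal $\mcE^\zeta_T$ for large $k$, a.s. Hence $\E[\mcE^\zeta_T]=1$, and the moment bounds pass to the limit by Fatou's lemma.

(c) Condition \eqref{hom} holds with $C=\sup|\phi|$. For $u\in\mcU^k$, Gr\"onwall's inequality on each of the $k+1$ intervals gives $\bar X^u_T\le C_k(1+\sup_t|\int_0^t\sigma\,dW|)$. Hence $\|L^u_t\|_p\le C_k\sqrt p$.
\end{proof}

\subsection{Optimal controls}
\begin{thm}\label{thm:control}
Suppose that Assumption~\ref{ass:sde} and one of (a), (b), (c) hold. Then the system \eqref{sys} with data \eqref{ctrl} has a unique solution. Its greedy control $u^*$ belongs to $\mcU^f$, and
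\[
Y^\emptyset_0=\underline J(u^*)=\sup_{u\in\mcU^f}\underline J(u)=\lim_{k\to\infty}\sup_{u\in\mcU^k}\underline J(u).
\]
\end{thm}

\begin{proof}
Existence, uniqueness and the convergence $Y^{\emptyset,k}_0\to Y^\emptyset_0$ follow from Lemma~\ref{lem:moments}, Theorem~\ref{thm:main} and Proposition~\ref{prop:hom}. In cases (a) and (b), Theorem~\ref{thm:main} also gives $u^*\in\mcU^f$. In case (c) we have $f\le\phi(\cdot,\alpha_0)\le C$. Localizing \eqref{path} on $[0,\tau_k]$ and taking expectations then gives $\delta\,\E[N\wedge k]\le C$, so again $u^*\in\mcU^f$.

For $u\in\mcU^f$ and $\alpha\in\mcA(u)$, write $\phi_s:=\phi(s,X^u,\alpha_s)$. Equation \eqref{path} becomes
\begin{equation}\label{verif}
Y^u_t+\int_0^t\phi_sds-\Xi_t+R_t
=Y^\emptyset_0+\int_0^t\big(Z^u_s\cdot\zeta_s+\phi_s-f^u(s,Z^u_s)\big)ds+\int_0^tZ^u_sdW^\zeta_s .
\end{equation}
The $ds$-integrand on the right is non-negative.

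\emph{Lower bound.} For the greedy control, $R=0$. The stochastic integral in \eqref{verif} is then bounded above by a $\Q^\zeta$-integrable variable, so it is a submartingale. Taking expectations at $T$ gives
\begin{equation}\label{lower}
\underline J(u^*)\ge Y^\emptyset_0.
\end{equation}
The same argument at depth $k$ gives $\sup_{u\in\mcU^k}\underline J(u)\ge Y^{\emptyset,k}_0$.

\emph{Upper bound.} It remains to show that $\underline J(u)\le Y^\emptyset_0$ for every $u\in\mcU^f$. We may assume that $\underline J(u)>-\infty$. Let $\eta_k$ be given by \eqref{exit} for $u$ cut at $k$. On $[0,\eta_k)$ let $\alpha^k$ be a measurable minimizer in \eqref{ctrl} at $z=Z^u$, as provided by the selection lemma of \cite{Benes}. Afterwards let $\alpha^k=\alpha_0$, where $\alpha_0$ is an arbitrary action in case (b). Then $\alpha^k\in\mcA(u)$. Write $\Q_k$ for the corresponding measure.

Since $J(u,\alpha^k)>-\infty$, the total cost is $\Q_k$-integrable. Apply \eqref{verif} to the cut control on $[0,\eta_k]$. The $ds$-term on the right vanishes. The stochastic integral is bounded below by an integrable variable, so it is a supermartingale.

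On $\{\eta_k=T\}$ the value process at $\eta_k$ equals $\psi(X^u_T)$. On $\{\eta_k<T\}$ the remaining payoff exceeds it by at most $C\Lambda^u_T$. With $b_k:=\E^{\Q_k}[R_{\eta_k}]$, we obtain $b_k<\infty$ and
\begin{equation}\label{upper}
J(u,\alpha^k)\le Y^\emptyset_0-b_k+C\,\Q_k(\eta_k<T)^{1/2}.
\end{equation}
Both $b_k$ and this probability depend only on the restriction of $\Q_k$ to $\F_{\eta_k}$.

In cases (a) and (b), Lemma~\ref{lem:exit} bounds the last term in \eqref{upper} by $C\varepsilon_{0,k}^{1/2}(1+b_k)$. For large $k$ it follows that $J(u,\alpha^k)\le Y_0^\emptyset+C\varepsilon_{0,k}^{1/2}$.

In case (c) we have $\underline J(u)\le J(u,\alpha^k)\le C-\delta k\,\Q_k(N\ge k)$. Together with \eqref{rk}, this shows that $\Q_k(\eta_k<T)\to0$.

In all three cases, letting $k\to\infty$ gives $\underline J(u)\le Y^\emptyset_0$.
\end{proof}

\subsection{A Lavrentiev gap}
We conclude by showing that the integral test in case (a) is exact.

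\begin{thm}\label{thm:gap}
Let $T>0$, and let $\gamma>0$ be non-increasing and $1$-Lipschitz with $\int_1^\infty dr/(r^2\gamma(r))<\infty$. There is a penalized Markovian problem in $\R^2$ that satisfies Assumption~\ref{ass:sde} and has the following properties.
\begin{enumerate}[(i)]
\item $\Gamma$ is Lipschitz and has overshoot $\gamma$ in the Euclidean norm. The functions $\psi$, $\ell$ and $\phi$ are locally Lipschitz, and $\phi$ has quadratic growth.
\item The associated system has a continuum of bounded solutions.
\item $\sup_{u\in\mcU^k}\underline J(u)=1$ for every $k\ge0$.
\item There is a control $u^\circ$ with $\Prob(N\ge k)\le e^{-2k}$ for all $k$, and $1<\underline J(u^\circ)\le2$.
\end{enumerate}
\end{thm}

\begin{proof}
Write the state as $(\mu,x)$ and start it at $(1,0)$. Let $U$ be a single point, $A:=[0,1]$ and $\alpha_0:=0$. Take
\[
\tilde a:=(0,\mu),\qquad\sigma:=\mathrm{diag}(0,1),\qquad\breve a:=(0,-2\alpha\mu),\qquad\Gamma(\mu,x):=(|\mu|+\gamma(|\mu|),0).
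\]
With the functions in \eqref{exdata}, let $\psi:=\psi_{\mu\vee1}(x)$, $\ell:=\ell_{\mu\vee1}(x)$ and $\phi:=\alpha\,q_{\mu\vee1}(x)$. Then $0\le\phi\le(\mu\vee1)^2$, and $r+\gamma(r)$ is non-decreasing. Assumption~\ref{ass:sde} and (i) follow.

After $n$ interventions the first coordinate equals $\mu_n$, where $\mu_0=1$ and $\mu_{n+1}=\mu_n+\gamma(\mu_n)$. With $G$ as in the proof of Lemma~\ref{lem:moments}, we have $G(\mu_{n+1})-G(\mu_n)\ge1$. Hence $\mu_n\ge G^{-1}(n)$, and $\sum_n\mu_n^{-2}<\infty$. The data \eqref{ctrl} are exactly those in the proof of Theorem~\ref{thm:sharp}, which gives (ii).

For $u\in\mcU^k$, the choice $\alpha\equiv1$ belongs to $\mcA(u)$, since $\zeta$ and $\phi$ are then bounded. Apply \eqref{verif} to the solution with $\epsilon=0$. Its $ds$-term on the right vanishes by \eqref{branch}, and $Z^u$ is bounded. Thus $J(u,1)\le1$. Conversely, the control that never intervenes has no regret for this solution, so its worst-case payoff is at least $1$. This proves (iii).

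Let $u^\circ$ intervene whenever $x$ reaches $-1/\mu$. Under $\Prob$, the coordinate $x$ restarts from $0$ after each intervention and has drift $\mu_n$. It ever reaches $-1/\mu_n$ with probability $e^{-2}$. Hence $\Prob(N\ge k)\le e^{-2k}$ and $u^\circ\in\mcU^f$.

This control is greedy for the solution with $\epsilon=\epsilon_0$. For a bounded solution, the proof of \eqref{lower} uses only that the greedy control lies in $\mcU^f$. Therefore
\[
2\ge J(u^\circ,0)\ge\underline J(u^\circ)\ge1+\epsilon_0w_0(0,1)>1.\qedhere
\]
\end{proof}

\begin{rem}
Against any bounded number of interventions, nature holds the payoff to $1$ by playing $\alpha\equiv1$. Against $u^\circ$, this drift would make the interventions accumulate before $T$ with positive probability. No measure equivalent to $\Prob$ does that, so the weak formulation forces nature to retreat. The proof shows that every admissible retreat costs it a fixed amount. In case (a), the test \eqref{test} and Theorem~\ref{thm:control} show that the controller can never profit from such a threat.
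\end{rem}

\end{document}
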